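# Randomized confidence bands for regression with length biased data: exponentially small coverage error up to the squared bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cristóbal, Ojeda and Alcalá (2004) proved that an extreme value band around the local linear estimator for length biased data attains its nominal level in the limit. We construct a randomized band whose end points agree with theirs, away from the boundary, up to $o_P((nh\log n)^{-1/2})$. For bandwidths $h\asymp n^{-\eta}$, $1/5<\eta<1$, its coverage error is $O(nh^5\log n)$ for the regression curve and $O(\exp(-cnh/\log^{17}n))$ for the smoothed curve. No negative power of $nh$ appears. We assume a response bounded away from zero, a regression function with Lipschitz derivative, and positive Lipschitz design density and variance function. Two variants give any prescribed polynomial accuracy for sufficiently smooth curves, and a polynomial rate when the response has only an inverse moment of order greater than one.

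*Key words and phrases:* Confidence bands, coverage error, length-biased data, local polynomials, randomization.

## 1. Introduction

A limit theorem for a confidence band says little until the distance between true and nominal coverage is known. For bands based on the extreme value law of Bickel and Rosenblatt (1973), this distance decreases only logarithmically; see Hall (1991) for density estimation. Algebraic rates come from resampling or Gaussian simulation, as in Hall (1991), Neumann and Polzehl (1998) and Chernozhukov *et al.* (2014). The underlying Gaussian approximations have been sharpened by Cattaneo and Yu (2024), Cattaneo *et al.* (2026) and Chernozhukov *et al.* (2026). Refinements beyond the Gaussian term are studied by Hall (1993), Koike (2024) and Imai (2026).

To our knowledge, all available bounds on the coverage error of kernel regression bands with unknown error law contain a fixed negative power of the effective sample size $nh$. Even at a single point, the coverage expansion of two-sided Wald intervals has a term of order $(nh)^{-1}$ (Calonico *et al.* (2022)). Our purpose is to remove all such terms for length biased data, while changing the classical band by an asymptotically negligible amount.

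Let $X\in[0,1]$ and $Y>0$ have joint density $f_{XY}$, and put $m(x)=E[Y\mid X=x]$ and $\mu_Y=E[Y]$. We observe independent pairs $(x_i,y_i)$, $i\le n$, with density $yf_{XY}(x,y)/\mu_Y$. A superscript $w$ refers to this law, under which the covariate has density $f^w=f_Xm/\mu_Y$. With $G(x)=E^w[(1-m(x)/Y)^2\mid X=x]$, we have
$$
E^w[1/Y\mid X=x]=r(x):=\frac1{m(x)},\qquad \mathrm{Var}^w[1/Y\mid X=x]=v(x):=\frac{G(x)}{m^2(x)}. \tag{1.1}
$$

Let $\hat m(x)$ be the local linear estimator with weights $y_i^{-1}K((x_i-x)/h)$ (Cristóbal and Alcalá (2000)). Write $R(g)=\int g^2$ and
$$
l_n^\alpha(x)=m(x)\sqrt{\frac{R(K)G(x)}{nhf^w(x)}}\;L_h^\alpha,\qquad L_h^\alpha=d_{1/h}-\frac{\log\{-\frac12\log(1-\alpha)\}}{\sqrt{2\log(1/h)}},
$$
where $d_T=\sqrt{2\log T}+(2\log T)^{-1/2}\log\{(2\pi)^{-1}(R(K')/R(K))^{1/2}\}$. The main result of Cristóbal *et al.* (2004, Theorem 2.2) is that, for bandwidths of order $n^{-\eta}$ with $1/5<\eta<1/2$,
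$$
P\{|\hat m(x)-m(x)|\le l_n^\alpha(x)\ \ \forall x\in[0,1]\}\longrightarrow 1-\alpha. \tag{1.2}
$$
No rate is given there.

We construct a band, free of unknown quantities, with coverage
$$
1-\alpha+O(nh^5\log n),\qquad 1/5<\eta<1. \tag{1.3}
$$
The remainder is the square of the bias term produced by the usual anti-concentration argument. It is smaller than $(nh)^{-1}$ when $\eta>1/3$, and smaller than $n^{-1}$ when $\eta>2/5$. All other contributions to the error are exponentially small.

We use the following conditions, in which $p\ge1$ is an integer; (1.3) requires A1–A5 with $p=1$.

- **A1.** $K$ is a symmetric probability density, Lipschitz on $\mathbb R$ and zero outside $[-1,1]$.
- **A2.** $f_X$, $m$ and $G$ are bounded and bounded away from zero on $[0,1]$.
- **A3.** $1/Y\le B$ almost surely, for a constant $B$ that need not be known.
- **A4.** $m$ has a Lipschitz derivative of order $p$.
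- **A5.** $f_X$ is Lipschitz.

For $p=1$ these are essentially the hypotheses of (1.2), without the smoothness of $G$. When $G$ is also Lipschitz, we show that our band is asymptotically equivalent to the classical one on $[h,1-h]$, and we recover (1.2) for $1/5<\eta<1$. The new band uses auxiliary random numbers. We do not claim (1.3) for the unmodified band.

Several ingredients have precedents. Binning a regression problem into a nearly Gaussian one is used by Brown *et al.* (2010). Sampling from the positive part of a signed kernel, obtained by applying a differential operator to the target density, is the method of Lou *et al.* (2024) for certain known location families. The unbiased estimation of an exponential by a product of Poisson length is the Poisson estimator; see Beskos *et al.* (2006). Here the law of the data is unknown and the variance may be inflated only by a factor $1+o(1)$. We also need to show that the bias has only a quadratic effect on simultaneous coverage.

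Section 2 gives the construction and the main theorem. Section 3 compares the band with (1.2) and presents the two variants. Proofs are collected in the Appendix.

## 2. The modified estimator and its error process

The letters $c,C$ denote positive constants depending only on $K$, $p$ and the constants in the conditions assumed. In bounds on the coverage of $m$ they may also depend on $\alpha$. Our bounds are therefore uniform over the models satisfying those conditions.

Fix $0<\epsilon\le1/8$ and let $\varphi$ be the standard normal density. The following three steps turn numbers $V_1,\dots,V_M$ into an estimate $T$ of their mean and a standard error $\tau$.

1. Let $k=\lceil\epsilon M\rceil$ and $\nu=(1-3\epsilon)M$. Compute
$$
\hat\theta=\frac1k\sum_{i\le k}V_i,\qquad \hat\sigma^2=\frac1k\sum_{i\le k}(V_i-\hat\theta)^2,\qquad \tau^2=\frac{\hat\sigma^2}{\nu(1-\epsilon)^4}.
$$
2. Draw an independent Poisson variable $N$ with mean $\nu$. Put $\xi_i=(V_{k+i}-\hat\theta)/(\nu\tau)$ and
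$$
q(t)=\prod_{i=1}^N\Big(1-\xi_i\frac{d}{dt}\Big)\varphi(t). \tag{2.1}
$$
3. Draw $U$ from the density proportional to $q^+=\max(q,0)$, and set $T=\hat\theta+\tau U$.

If $M=0$ or $\hat\sigma=0$, we put $(T,\tau)=(0,1)$. Otherwise, if $N>M-k$, we put $U=0$. The function $q$ is a polynomial times $\varphi$ and has integral one. As shown in the Appendix, its expectation is a normal density centred at the right point, and its negative part is typically exponentially small.

Divide $[0,1]$ into $J$ cells $I_j$ of length $b=1/J$, with midpoints $t_j$. In each cell apply the three steps, with independent random numbers, to the values $1/y_i$ with $x_i\in I_j$, taken in order of appearance. Call the result $(T_j,\tau_j)$. Let $p_j=P^w(X\in I_j)$, and let $\theta_j$ and $\sigma_j^2$ be the mean and variance of $1/Y$ given $X\in I_j$ under $P^w$. Let $Z=(Z_1,\dots,Z_J)$ be a standard normal vector independent of everything else.

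**THEOREM 2.1.** *Under A2 and A3, for all $n$, $b$ and $\epsilon$, the total variation distance between the laws of $(\tau_j,(T_j-\theta_j)/\tau_j)_{j\le J}$ and $(\tau_j,Z_j)_{j\le J}$ is at most*
$$
\Pi_n=Cb^{-1}\exp(-c\,\epsilon^3nb).
$$
*Moreover, with probability at least $1-\Pi_n$,*
$$
1-\epsilon\le np_j\tau_j^2/\sigma_j^2\le1+C\epsilon\quad\text{for all } j. \tag{2.2}
$$

We now smooth the $T_j$ with a local polynomial of degree $p$. Put $\psi(u)=(1,u,\dots,u^p)^\top$, $e_1=\psi(0)$ and $u_j=(t_j-x)/h$, and define
$$
S_x^b=\frac bh\sum_jK(u_j)\psi(u_j)\psi(u_j)^\top,\qquad \ell_j(x)=\frac bh\,e_1^\top(S_x^b)^{-1}\psi(u_j)K(u_j).
$$
We always take $h\le1/2$ and $b\le c_0h$, where the constant $c_0=c_0(K,p)\le 1$ is chosen in Section A.3 so that $S_x^b$ is invertible. Set
$$
\tilde r(x)=\sum_j\ell_j(x)T_j,\qquad r_h(x)=\sum_j\ell_j(x)\theta_j,\qquad \hat s^2(x)=\sum_j\ell_j^2(x)\tau_j^2.
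$$
Thus $r_h$ is a nonrandom smoothed version of $1/m$.

Let $a_x$ be the unit vector with coordinates $\ell_j(x)\tau_j/\hat s(x)$. Let $\hat c_\alpha$ be the $(1-\alpha)$-quantile of $\sup_{x\in[0,1]}|\langle a_x,Z\rangle|$ given the $\tau_j$. The proposed band is
$$
\mathcal B_\alpha(x)=\{y>0:\ |\tilde r(x)-1/y|\le\hat c_\alpha\hat s(x)\}. \tag{2.3}
$$
We denote its coverage error by
$$
\mathrm{CE}_n=\big|P\{m(x)\in\mathcal B_\alpha(x)\ \ \forall x\in[0,1]\}-(1-\alpha)\big|.
$$

**THEOREM 2.2.** *Let $n\ge1$, $h\le1/2$, $b\le c_0h$ and $0<\epsilon\le1/8$.*

(i) *Under A1–A3,*
$$
\sup_{0<\alpha<1}\big|P\{|\tilde r(x)-r_h(x)|\le\hat c_\alpha\hat s(x)\ \ \forall x\in[0,1]\}-(1-\alpha)\big|\le\Pi_n.
$$

(ii) *Under A1–A5, for each $\alpha\in(0,1)$,*
$$
\mathrm{CE}_n\le C\,nh\,(h^{2p+2}+b^4)\log(1/h)+2\Pi_n.
$$

Part (i) requires neither smoothness nor undersmoothing. In particular, if a bound on $|r_h-r|$ is known, adding it to $\hat c_\alpha\hat s$ gives coverage of $m$ at least $1-\alpha-\Pi_n$, also at the mean square optimal bandwidth.

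For the local linear case we take
$$
p=1,\qquad h\asymp n^{-\eta}\ \ (1/5<\eta<1),\qquad J=\lceil h^{-1}\log^2n\rceil,\qquad \epsilon=\log^{-5}n. \tag{2.4}
$$
Substitution in Theorem 2.2 gives the result announced in (1.3).

**COROLLARY 2.1.** *Under A1–A5 and (2.4), $\Pi_n=O(\exp(-cnh/\log^{17}n))$ and $\mathrm{CE}_n=O(nh^5\log n)$.*

## 3. Comparison with the classical band and two variants

A randomized procedure can reach a nominal level in useless ways, for instance by returning the empty set with probability $\alpha$. The next theorem shows that (2.3) does nothing of this kind. Put $\kappa_n=(nh\log n)^{-1/2}$. This is the order of the change in $l_n^\alpha$ when one fixed level is replaced by another.

**THEOREM 3.1.** *Assume A1–A5 and (2.4), and let $G$ be Lipschitz. Then $\sup_{[0,1]}|1/\tilde r-\hat m|=o_P(\kappa_n)$. Uniformly in $x\in[h,1-h]$, the end points of $\mathcal B_\alpha(x)$ are*
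$$
\hat m(x)\pm l_n^\alpha(x)+o_P(\kappa_n).
$$
*Furthermore, (1.2) holds.*

The term $b^4$ in Theorem 2.2 comes from the difference between $\theta_j$ and $r(t_j)$. It can be removed, together with A5, at the cost of a constant factor in the width. Take $\epsilon=1/8$ and $J=\lceil1/(c_0h)\rceil$. Cut each cell into $2p+1$ equal parts and keep the $p+1$ odd-numbered ones. Let $M_j$ be the smallest number of observations in a kept part of $I_j$. For $i\le M_j$, take the $i$-th observation from each kept part, interpolate the points $(x,1/y)$ by a polynomial of degree at most $p$, and let $V_i$ be its value at $t_j$. Apply the three steps to $V_1,\dots,V_{M_j}$ and form (2.3) as before.

**THEOREM 3.2.** *Under A1–A4, this band satisfies, for all $n$ and $h\le1/2$,*
$$
\mathrm{CE}_n\le Cnh^{2p+3}\log(1/h)+Ch^{-1}e^{-cnh}.
$$
*If $h\asymp n^{-\eta}$ with $0<\eta<1$, its maximal width is $O_P(\sqrt{\log n/(nh)})$.*

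Hence, if $m$ is infinitely differentiable on $[0,1]$, then for any $A>0$ and $\eta\in(0,1)$ a large enough $p$ gives coverage error $O(n^{-A})$ with width $O_P(n^{-(1-\eta)/2}\sqrt{\log n})$.

The second variant allows responses arbitrarily close to zero.

**THEOREM 3.3.** *Assume A1, A2, A4, A5 and (2.4), and suppose $\sup_xE[Y^{-\gamma}\mid X=x]<\infty$ for some $\gamma>1$. In the construction of Section 2, replace $1/y_i$ by $\min(1/y_i,B_n)$, where $B_n^2=nh/\log^{19}n$. Then*
$$
\mathrm{CE}_n=O\big(nh^5\log n+(nh)^{1-\gamma}\log^{19\gamma+1}n\big).
$$

We have not optimized the powers of $\log n$, and we make no claim about performance at moderate sample sizes.

## Appendix

### A.1 *The signed density and the cell estimates*

Integration by parts in (2.1) gives, for complex $z$,
$$
\int e^{zt}q(t)\,dt=e^{z^2/2}\prod_i(1+\xi_iz). \tag{A.1}
$$

**PROPOSITION A.1.** *Let $\xi_1,\dots,\xi_N$ be real numbers with $\sum\xi_i^2\le1-\epsilon$ and $|\xi_i|\le\delta$, where $0<\delta^2\le\epsilon^3/32$. Then the negative part of $q$ satisfies*
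$$
\int q^-\le\exp\{-\epsilon^3/(64\delta^2)\}.
$$
*If also $\sum\xi_i^2\ge1-6\epsilon$ and $1\le A\le\epsilon^3/(16\delta^2)$, then the integral of $|q|$ over $\{|t-\sum\xi_i|>5\sqrt{\epsilon A}\}$ is at most $2e^{-A}$.*

PROOF OF PROPOSITION A.1. Let $z_0=\epsilon/(4\delta)$. For real $|z|\le z_0$, let $\Lambda(z)$ be the logarithm of (A.1), and put $\xi_i'=\xi_i/(1+\xi_iz)$. Then $|\xi_i'|\le\delta':=4\delta/3$ and
$$
\Lambda'(z)=z+\sum\xi_i',\qquad w:=\Lambda''(z)=1-\sum\xi_i'^2\ge1-\frac{1-\epsilon}{(1-\epsilon/4)^2}\ge\frac\epsilon2 .
$$
Fourier inversion of (A.1) at $z+\mathrm is$ yields
$$
q(t)=\frac{e^{\Lambda(z)-zt}}{2\pi}\int e^{-\mathrm is(t-\Lambda'(z))}H(s)\,ds,\qquad H(s)=e^{-s^2/2}\prod_i(1+\mathrm is\xi_i')e^{-\mathrm is\xi_i'}.
$$
We use $u-u^2/2\le\log(1+u)\le u$ for $u\ge0$, and $|\arctan u-u|\le|u|^3/3$. These show that $H(s)$ has an argument of absolute value at most $\delta'|s|^3/3$, and that
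$$
e^{-ws^2/2}(1-\delta'^2s^4/4)\le|H(s)|\le e^{-ws^2/2}.
$$
In particular, for all $t$ and all $|z|\le z_0$,
$$
|q(t)|\le(\pi\epsilon)^{-1/2}e^{\Lambda(z)-zt}. \tag{A.2}
$$

The same bounds give $\operatorname{Re}H(s)\ge e^{-ws^2/2}(1-\delta'^2s^4/4-\delta'^2s^6/18)$. Since $\delta'^2\le4w^3/9$ and $w\le1$,
$$
\int\operatorname{Re}H\ge\sqrt{\frac{2\pi}{w}}\Big(1-\frac{3\delta'^2}{4w^2}-\frac{5\delta'^2}{6w^3}\Big)>0.
$$
Thus $q(\Lambda'(z))>0$, so $q$ is positive on $[\Lambda'(-z_0),\Lambda'(z_0)]$.

For $z=\pm z_0$ we have $\Lambda(z)-z\Lambda'(z)=-\int_0^zu\Lambda''(u)\,du\le-\epsilon z_0^2/4$. Integrating (A.2) over the two remaining half-lines gives
$$
\int q^-\le2(\pi\epsilon z_0^2)^{-1/2}e^{-\epsilon z_0^2/4}.
$$
The first claim follows because $\epsilon z_0^2=\epsilon^3/(16\delta^2)\ge2$.

Under the extra hypothesis, $\Lambda''\le1-(1-6\epsilon)(1+\epsilon/4)^{-2}\le7\epsilon$ on $[-z_0,z_0]$. Hence $\Lambda(z)\le z\sum\xi_i+4\epsilon z^2$ there. Integrating (A.2) with $z=\pm\sqrt{A/\epsilon}$ bounds each tail by $(\pi A)^{-1/2}e^{4A-5A}$. □

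**PROPOSITION A.2.** *Let $V_1,\dots,V_M$ be i.i.d. in an interval of length $B$, with mean $\theta$, variance $\sigma^2>0$ and average $\bar V$. Put $\Gamma=\epsilon^3M\sigma^2/B^2$. The following hold with absolute constants.*

(i) *The laws of $(\tau,(T-\theta)/\tau)$ and $(\tau,Z_1)$ are within $Ce^{-c\Gamma}$ in total variation.*

(ii) *$\sigma^2\le M\tau^2\le(1+C\epsilon)\sigma^2$ with probability at least $1-Ce^{-c\Gamma}$.*

(iii) *$P\{|T-\bar V|>C\sigma\sqrt{\epsilon A/M}\}\le Ce^{-A}$ for $1\le A\le c\Gamma$.*

PROOF OF PROPOSITION A.2. We may assume $\Gamma\ge64$. Then $\epsilon M\ge1$, $k\le2\epsilon M$ and $\nu\ge M/2$.

The variables $(V_i-\theta)^2$ are bounded by $B^2$ and have variance at most $B^2\sigma^2$. By the inequalities of Bernstein and Hoeffding, except with probability $Ce^{-c\Gamma}$,
$$
\Big|\frac1k\sum_{i\le k}(V_i-\theta)^2-\sigma^2\Big|\le\frac{\epsilon\sigma^2}2,\qquad(\hat\theta-\theta)^2\le\frac{\epsilon\sigma^2}2. \tag{A.3}
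$$
In that case $|\hat\sigma^2-\sigma^2|\le\epsilon\sigma^2$, which gives (ii).

To prove (i), condition on values $V_1,\dots,V_k$ satisfying (A.3). Extend the sample to an infinite i.i.d. sequence, so that $q$ is defined for every value of $N$. Put
$$
\omega^2=\sigma^2+(\hat\theta-\theta)^2,\qquad Q=\frac1\nu\sum_{i\le N}(V_{k+i}-\hat\theta)^2,\qquad \mathcal E=\{|N-\nu|\le\epsilon M,\ |Q-\omega^2|\le\epsilon\omega^2\}.
$$
Bernstein's inequality for Poisson and compound Poisson sums gives
$$
P(\mathcal E^c)\le2e^{-\epsilon^2M/3}+2e^{-\epsilon^2\nu\omega^2/(3B^2)}\le4e^{-\Gamma/(6\epsilon)}.
$$
On $\mathcal E$ we have $N\le M-k$ and $\xi_i^2\le B^2/(\nu\sigma^2)\le2\epsilon^3/\Gamma$. Also,
$$
1-6\epsilon\le\frac{(1-\epsilon)^5}{1+\epsilon}\le\sum\xi_i^2=\frac{(1-\epsilon)^4Q}{\hat\sigma^2}\le(1-\epsilon)^3(1+\epsilon)^2\le1-\epsilon.
$$
So Proposition A.1 applies on $\mathcal E$ with $\delta^2=2\epsilon^3/\Gamma$, and there $\int q^-\le e^{-\Gamma/128}$.

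Off $\mathcal E$ the function $q$ may be large, and we control it through its second moment. Let $\mu=\nu E\xi_1=(\theta-\hat\theta)/\tau$ and $\rho=\nu E\xi_1^2=(1-\epsilon)^4\omega^2/\hat\sigma^2\le1-\epsilon$. Write $\hat q(s)$ for (A.1) at $z=\mathrm is$. The identity $E\prod_{i\le N}(1+g(\xi_i))=\exp\{\nu Eg(\xi_1)\}$, valid for bounded $g$, gives
$$
E\hat q(s)=e^{\mathrm is\mu-s^2/2},\qquad E[\hat q(s)\hat q(s')]=e^{\mathrm i(s+s')\mu-(s^2+2\rho ss'+s'^2)/2}.
$$
In particular $E|\hat q(s)|^2=e^{-(1-\rho)s^2}$, which justifies Fourier inversion under the expectation. We obtain
$$
Eq(t)=\varphi(t-\mu),\qquad Eq(t)^2=\frac{\exp\{-(t-\mu)^2/(1+\rho)\}}{2\pi\sqrt{1-\rho^2}}.
$$
By the Cauchy–Schwarz inequality,
$$
E\Big[\mathbf 1_{\mathcal E^c}\int|q|\Big]\le P(\mathcal E^c)^{1/2}\int(Eq(t)^2)^{1/2}dt=P(\mathcal E^c)^{1/2}\Big(\frac{1+\rho}{1-\rho}\Big)^{1/4}.
$$

Since $\int q=1$, the integrals of $q$ and of $q^+/\int q^+$ over any Borel set differ by at most $\int q^-$. The conditional law of $U$ is therefore within
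$$
e^{-\Gamma/128}+P(\mathcal E^c)+(2/\epsilon)^{1/4}P(\mathcal E^c)^{1/2}\le Ce^{-c\Gamma}
$$
of the normal law with mean $\mu$ and variance one. As $(T-\theta)/\tau=U-\mu$ and $\tau$ is a function of $V_1,\dots,V_k$, (i) follows.

For (iii) we no longer condition on $V_1,\dots,V_k$. When $\hat\sigma>0$ and $N\le M-k$,
$$
T-\bar V=\tau\Big(U-\sum\xi_i\Big)+\sum_{i\le M}w_i(V_i-\theta),
$$
where $w_i+1/M$ equals $(1-N/\nu)/k$ for $i\le k$, equals $1/\nu$ for $k<i\le k+N$, and is zero otherwise. By (ii) and Proposition A.1, the first term is at most $C\sigma\sqrt{\epsilon A/M}$ in absolute value, except with probability $Ce^{-A}$.

If $|N-\nu|\le\epsilon M$, then $|w_i|\le C/M$ and $\sum w_i^2\le C\epsilon/M$. Given $N$, Bernstein's inequality bounds the second term by $C(\sigma\sqrt{\epsilon A/M}+BA/M)$, except with probability $2e^{-A}$. Finally, $BA/M\le\sigma\sqrt{\epsilon A/M}$ because $A\le\Gamma$. □

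PROOF OF THEOREM 2.1. By A2 and A3, $p_j\asymp b$ and $0<\inf v\le\sigma_j^2\le B^2$. Let $n_j$ be the number of observations in $I_j$. Then $|n_j-np_j|\le\epsilon np_j$ for all $j$, except with probability $2Je^{-c\epsilon^2nb}$. Given the cell to which each observation belongs, the cells are independent and the values within each cell are i.i.d. Apply Proposition A.2 (i) and (ii) in each cell and add the $J$ bounds. □

### A.2 *The effect of a shift on a Gaussian band*

The next inequality does not depend on the dimension and allows a singular covariance. The monotonicity used for (A.5) is familiar from anti-concentration theory (Chernozhukov *et al.* (2015)). Bounding a second variation by log-concavity is a classical idea of convex geometry; see Kolesnikov and Milman (2018).

**PROPOSITION A.3.** *Let the unit vectors $a_x\in\mathbb R^J$ and the numbers $\beta_x$ be nonrandom and continuous in $x\in[0,1]$. Suppose that, for both choices of sign and all $x,x'$,*
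$$
|\beta_x\pm\beta_{x'}|\le\lambda|a_x\pm a_{x'}|. \tag{A.4}
$$
*For $u>0$ let $g(t)=P\{\sup_x|\langle a_x,Z\rangle+t\beta_x|\le u\}$. Then*
$$
0\le g(0)^2-g(1)^2\le3\lambda^2(1+u+\lambda)^2.
$$

PROOF OF PROPOSITION A.3. By monotone convergence it suffices to treat finitely many $x$. List the pairs $\pm(a_x,\beta_x)$ as $(a_k,\beta_k)$. Taking $x=x'$ in (A.4) shows that $|\beta_k|\le\lambda$.

For $0<\rho<1$ let $\Sigma=\rho(\langle a_k,a_l\rangle)_{k,l}+(1-\rho)I$. This matrix is positive definite with unit diagonal, and (A.4) gives
$$
(\beta_k-\beta_l)^2\le2\lambda^2\rho^{-1}(1-\Sigma_{kl}).
$$
Let $F$ be the distribution function of a centred normal vector $W$ with covariance $\Sigma$. It is smooth, positive and log-concave (Prékopa (1973)). Denoting partial derivatives by subscripts, we have $F_{kl}\ge0$ for $k\ne l$, and
$$
F_k(z)=\varphi(z_k)\,P\{W_l-\Sigma_{kl}W_k\le z_l-\Sigma_{kl}z_k\ \ \forall l\ne k\}.
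$$

Suppose that all $z_k\le\bar u:=u+\lambda$. The last probability is nondecreasing in the direction $\mathbf 1=(1,\dots,1)$. Hence $F_k(z+t\mathbf 1)\ge e^{-\bar ut-t^2/2}F_k(z)$ for $t\ge0$. Sum over $k$, integrate in $t$, and use $F\le1$ and the Mills ratio bound $\int_0^\infty e^{-\bar ut-t^2/2}dt\ge1/(1+\bar u)$. This gives
$$
\sum_kF_k(z)\le1+\bar u. \tag{A.5}
$$

The same probability is constant in the direction of the $k$-th column of $\Sigma$. Therefore $\sum_l\Sigma_{kl}F_{kl}=-z_kF_k$. Using this to eliminate $F_{kk}$, we find for every vector $w$ that
$$
\sum_{k,l}w_kw_lF_{kl}=-\sum_kz_kw_k^2F_k+\frac12\sum_{k\ne l}\big\{(1-\Sigma_{kl})(w_k^2+w_l^2)-(w_k-w_l)^2\big\}F_{kl}. \tag{A.6}
$$

Log-concavity gives $F\sum_{k,l}F_{kl}\le(\sum_kF_k)^2$. So (A.5) and (A.6) with $w=\mathbf 1$ imply
$$
F\sum_{k\ne l}(1-\Sigma_{kl})F_{kl}\le2(1+\bar u)^2.
$$
Now take $w=\beta$ in (A.6) and discard the nonnegative terms $(1-\Sigma_{kl})(\beta_k^2+\beta_l^2)F_{kl}$. We obtain
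$$
F\sum_{k,l}\beta_k\beta_lF_{kl}\ge-\lambda^2\bar u(1+\bar u)-2\lambda^2\rho^{-1}(1+\bar u)^2\ge-3\lambda^2\rho^{-1}(1+\bar u)^2.
$$

Let $g_\rho(t)=F(u\mathbf 1-t\beta)$. Exchanging each pair with its negative preserves $\Sigma$ and changes the sign of $\beta$, so $g_\rho$ is even. It is also log-concave. Hence $g_\rho'(0)=0$ and $g_\rho(1)\le g_\rho(0)$. On $[0,1]$ we have
$$
(g_\rho^2)''\ge2g_\rho g_\rho''\ge-6\lambda^2\rho^{-1}(1+\bar u)^2.
$$
Integrate twice and let $\rho\uparrow1$. Then $g_\rho\to g$, because the limiting normal vector has continuous marginals. □

### A.3 *Coverage probabilities*

Let $S_x=\int_{-x/h}^{(1-x)/h}K\psi\psi^\top$ and $K_x(u)=e_1^\top S_x^{-1}\psi(u)K(u)$. Since $h\le1/2$, the range of integration contains $[0,1]$ or $[-1,0]$, so the eigenvalues of $S_x$ are bounded away from zero. By A1, $S_x^b=S_x+O(b/h)$, and both matrices are Lipschitz in $x$ with constant $C/h$. We choose $c_0$ so that the eigenvalues of $S_x^b$ are also bounded away from zero when $b\le c_0h$. Then, for $t\in I_j$,
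$$
|\ell_j(x)|\le\frac{Cb}h,\qquad|\ell_j(x)-\ell_j(x')|\le\frac{Cb|x-x'|}{h^2},\qquad\Big|\frac hb\ell_j(x)-K_x\Big(\frac{t-x}h\Big)\Big|\le\frac{Cb}h. \tag{A.7}
$$
Also, $\ell_j(x)=0$ if $|t_j-x|\ge h$, and $\sum_j\ell_j(x)P(t_j)=P(x)$ for every polynomial $P$ of degree at most $p$.

We use Dudley's entropy bound in the following form. Let $\zeta$ be a centred Gaussian process on an interval of length $l$, with standard deviations at most $\varsigma$, which is $L$-Lipschitz in $L^2$. Then
$$
E\sup|\zeta|\le C\varsigma\sqrt{\log(2+lL/\varsigma)}. \tag{A.8}
$$

**PROPOSITION A.4.** *Assume A1, A2 and A4. Let $(T_j,\tau_j)$ be random pairs with $\tau_j>0$, and let $\theta_j$ be numbers. Suppose that:*

(a) *the laws of $(\tau_j,(T_j-\theta_j)/\tau_j)_j$ and $(\tau_j,Z_j)_j$ are within $\Pi$ in total variation;*

(b) *$c\le nb\tau_j^2\le C$ for all $j$, with probability at least $1-\Pi$;*

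(c) *$|\theta_j-r(t_j)|\le\Delta$ for all $j$.*

*Then the band (2.3) satisfies $\mathrm{CE}_n\le2\Pi+Cnh(h^{p+1}+\Delta)^2\log(1/h)$.*

PROOF OF PROPOSITION A.4. At a cost of $2\Pi$, we may take $T_j=\theta_j+\tau_jZ_j$ and fix values $\tau_j$ as in (b). The coverage is then $g(1)$, in the notation of Proposition A.3, with $u=\hat c_\alpha$ and $\beta_x=(r_h(x)-r(x))/\hat s(x)$. A nonzero seminorm of $Z$ has a continuous distribution, so $g(0)=1-\alpha$.

At most $Ch/b$ of the weights $\ell_j(x)$ are nonzero, and they sum to one. With (A.7), this gives
$$
\hat s^2(x)\asymp(nh)^{-1},\qquad|a_x-a_{x'}|\le C|x-x'|/h. \tag{A.9}
$$
By (A.8) and Markov's inequality, $\hat c_\alpha\le C\sqrt{\log(1/h)}$.

Let $\lambda_0=\sqrt{nh}(h^{p+1}+\Delta)$. We verify (A.4) with $\lambda=C\lambda_0$. The function $r=1/m$ has a Lipschitz derivative of order $p$, so polynomial reproduction gives $|\beta_x|\le C\lambda_0$. This settles the case $|x-x'|\ge2h$, in which $|a_x\pm a_{x'}|=\sqrt2$.

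Suppose now that $|x-x'|<2h$, and let $P$ be the Taylor polynomial of degree $p$ of $r$ at $x'$. For $|t_j-x'|\le3h$ put
$$
w_j=\frac{t_j-x'}{\tau_j},\qquad w'_j=\frac{\theta_j-P(t_j)}{\tau_j},
$$
and let the other coordinates be zero. Then $|w|\le Ch\sqrt{nh}$ and $|w'|\le C\lambda_0$. Polynomial reproduction gives
$$
\frac{x-x'}{\hat s(x)}=\langle a_x\pm a_{x'},w\rangle,\qquad \beta_x\pm\beta_{x'}=\langle a_x\pm a_{x'},w'\rangle-\frac{r(x)-P(x)}{\hat s(x)}.
$$
The first identity implies $|x-x'|\le Ch|a_x\pm a_{x'}|$. Since $|r(x)-P(x)|\le Ch^p|x-x'|$, the second then implies (A.4).

If $\lambda>1$, the assertion is trivial. Otherwise Proposition A.3 gives
$$
0\le g(0)-g(1)\le\frac{3\lambda^2(2+\hat c_\alpha)^2}{1-\alpha}\le C\lambda_0^2\log(1/h).\qquad\square
$$

PROOF OF THEOREM 2.2. If $T_j=\theta_j+\tau_jZ_j$, then $(\tilde r(x)-r_h(x))/\hat s(x)=\langle a_x,Z\rangle$, and the event in (i) has probability exactly $1-\alpha$. So (i) follows from Theorem 2.1.

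For (ii), Theorem 2.1 supplies (a) and (b). By (1.1), and since $r'$ and $f^w$ are Lipschitz,
$$
\theta_j-r(t_j)=\frac{r'(t_j)}{p_j}\int_{I_j}(t-t_j)\{f^w(t)-f^w(t_j)\}\,dt+O(b^2)=O(b^2).
$$
Apply Proposition A.4 with $\Delta=Cb^2$. □

PROOF OF THEOREM 3.2. Condition on the part to which each observation belongs. The cells are then independent, and the $V_i$ of cell $j$ are i.i.d. with a law that does not depend on the conditioning. Except with probability $Cb^{-1}e^{-cnb}$, we have $M_j\asymp nb$ for all $j$.

The interpolation nodes are at least $b/(2p+1)$ apart. Hence the Lagrange coefficients at $t_j$ are bounded by $(2p+1)^p$, and they sum to one. Conditioning further on the nodes and using (1.1), we get
$$
|V_i|\le CB,\qquad\mathrm{Var}(V_i)\ge\frac{\inf v}{p+1},\qquad EV_i=r(t_j)+O(b^{p+1}).
$$
Proposition A.2 now gives (a)–(c) with $\theta_j=EV_i$, $\Pi=Cb^{-1}e^{-cnb}$ and $\Delta=Cb^{p+1}$. Since $b\asymp h$, Proposition A.4 gives the coverage bound.

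By (a), (A.8) and (A.9), both $\sup\hat c_\alpha\hat s$ and $\sup|\tilde r-r_h|$ are $O_P(\sqrt{\log n/(nh)})$. Since $r_h\to r$ uniformly and $\inf r>0$, the width bound follows on taking reciprocals. □

PROOF OF THEOREM 3.3. Let $V=\min(1/Y,B_n)$. We have $E^w[Y^{-1-\gamma}\mid X=x]=E[Y^{-\gamma}\mid X=x]/m(x)\le C$, and therefore
$$
0\le E^w[1/Y-V\mid X=x]\le CB_n^{-\gamma},\qquad E^w[(1/Y-V)^2\mid X=x]\le CB_n^{1-\gamma}\to0.
$$
For large $n$ the cell variances of $V$ thus lie between two positive constants, and (c) holds with $\Delta=C(b^2+B_n^{-\gamma})$. The proof of Theorem 2.1 applies with $\Gamma\asymp\epsilon^3nb/B_n^2\asymp\log^2n$. It gives (a) and (b) with $\Pi=O(e^{-c\log^2n})$. Apply Proposition A.4. □

### A.4 *Equivalence with the classical band*

Write $\delta_n=\sqrt{\log n/(nh)}=\kappa_n\log n$. We need two standard facts.

First, let the functions $\phi_x(X,Y)$ be bounded by $A_n$, vanish for $|X-x|>2h$, and be Lipschitz in $x$ with constant $A_nn^C$. Bernstein's inequality on a grid of polynomial size gives
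$$
\sup_x\Big|\frac1{nh}\sum_i\{\phi_x(x_i,y_i)-E^w\phi_x\}\Big|=O_P(A_n\delta_n). \tag{A.10}
$$

Second, let $W$ be a two-sided Brownian motion and $\zeta(t)=R(K)^{-1/2}\int K(z-t)\,dW(z)$. By A1, the covariance of $\zeta$ has compact support and equals $1-t^2R(K')/(2R(K))+o(t^2)$ near zero. By Bickel and Rosenblatt (1973, Theorem A1 and its corollary), as $T\to\infty$,
$$
P\Big\{\sqrt{2\log T}\Big(\sup_{[0,T]}|\zeta|-d_T\Big)\le t\Big\}\to\exp(-2e^{-t}). \tag{A.11}
$$

PROOF OF THEOREM 3.1. All remainders below are uniform in $x$. Put $z_i=(x_i-x)/h$ and
$$
D(x)=\frac1{nhf^w(x)}\sum_iK_x(z_i)\{1/y_i-r(x_i)\}.
$$
By (A.10), $D=O_P(\delta_n)$.

*The classical estimator.* We have
$$
\hat m(x)-m(x)=e_1^\top\hat S_x^{-1}\frac1{nh}\sum_iK(z_i)\psi(z_i)\frac{y_i-m(x)-m'(x)(x_i-x)}{y_i},
$$
where, by (A.10),
$$
\hat S_x=\frac1{nh}\sum_i\frac{K(z_i)\psi(z_i)\psi(z_i)^\top}{y_i}=r(x)f^w(x)S_x+O_P(h+\delta_n).
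$$
The last fraction in the formula for $\hat m-m$ equals $-m(x_i)\{1/y_i-r(x_i)\}+O(h^2)$. Replacing $m(x_i)$ by $m(x)$ costs $O_P(h\delta_n)$, again by (A.10). Thus
$$
\hat m-m=-m^2D+O_P(h^2+h\delta_n+\delta_n^2)=-m^2D+o_P(\kappa_n). \tag{A.12}
$$

*The new estimator.* Let $\bar V_j$ be the average of the $1/y_i$ in cell $j$. Proposition A.2 (iii) with $A=2\log n$ gives
$$
\max_j|T_j-\bar V_j|=O_P\big(\sqrt{\epsilon\log n/(nb)}\big)=o_P(\kappa_n).
$$
Put $\delta_n'=\sqrt{\log n/(nb)}$. Bernstein's inequality gives $\max_j|\bar V_j-\theta_j|=O_P(\delta_n')$, and $n_j=nbf^w(x)\{1+O_P(h+\delta_n')\}$ uniformly for $|t_j-x|\le h$. Let $j(i)$ be the cell containing $x_i$. Since $\sum_j|\ell_j|\le C$ and $(h+\delta_n')\delta_n'=o(\kappa_n)$,
$$
\tilde r(x)-r_h(x)=\frac1{nhf^w(x)}\sum_i\frac hb\,\ell_{j(i)}(x)\{1/y_i-\theta_{j(i)}\}+o_P(\kappa_n).
$$
The summands here and in $D$ are centred, and by (A.7) they differ by $O(b/h)$. So (A.10) shows that this expression is $D+O_P(\delta_nb/h)+o_P(\kappa_n)=D+o_P(\kappa_n)$.

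As $r_h-r=O(h^2)=o(\kappa_n)$, we obtain $1/\tilde r-m=-m^2D+o_P(\kappa_n)$. With (A.12), this proves the first assertion.

*The width.* We work on the event (2.2). Since $v$ and $f^w$ are Lipschitz,
$$
nb\tau_j^2=\frac{v(x)}{f^w(x)}\{1+O(\epsilon+h)\}\quad\text{for }|t_j-x|\le h.
$$
For $x\in[h,1-h]$ we have $K_x=K$, so (A.7) gives
$$
\hat s^2(x)=\frac{R(K)v(x)}{nhf^w(x)}\{1+O(\log^{-2}n)\}. \tag{A.13}
$$

Represent $Z_j$ as $b^{-1/2}\int_{I_j}dW$. By the same estimates, the process
$$
\langle a_x,Z\rangle-(hR(K))^{-1/2}\int K\Big(\frac{t-x}h\Big)dW(t),\qquad h\le x\le1-h,
$$
has standard deviation $O(\log^{-2}n)$. By (A.9) and A1 it is $(C/h)$-Lipschitz in $L^2$. By (A.8), the expected supremum of its absolute value is $O(\log^{-3/2}n)$. On the two boundary strips of length $h$, (A.8) gives $E\sup|\langle a_x,Z\rangle|\le C$.

Now apply (A.11) with $T=1/h-2$. It follows that, uniformly over values $\tau_j$ satisfying (2.2),
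$$
\sqrt{2\log(1/h)}\Big(\sup_x|\langle a_x,Z\rangle|-d_{1/h}\Big)
$$
has limiting distribution function $\exp(-2e^{-t})$. This holds whether the supremum is over $[0,1]$ or over $[h,1-h]$.

Consequently $\hat c_\alpha=L_h^\alpha+o_P(\log^{-1/2}n)$. By (A.13), $m^2\hat c_\alpha\hat s=l_n^\alpha+o_P(\kappa_n)$ on $[h,1-h]$. There the end points of the band are
$$
\frac1{\tilde r\mp\hat c_\alpha\hat s}=\frac1{\tilde r}\pm m^2\hat c_\alpha\hat s+O_P(\delta_n^2)=\hat m\pm l_n^\alpha+o_P(\kappa_n).
$$

Finally, the expansions above show that
$$
L_h^\alpha\,\frac{|\hat m-m|}{l_n^\alpha}=\frac{|\tilde r-r_h|}{\hat s}+o_P(\log^{-1/2}n)\quad\text{on }[h,1-h].
$$
On the boundary strips the left side is at most $C|\tilde r-r_h|/\hat s+o_P(1)$. By Theorem 2.1, we may replace $(\tilde r(x)-r_h(x))/\hat s(x)$ by $\langle a_x,Z\rangle$. The strips then contribute $O_P(1)$, and the limit law just obtained gives (1.2). □
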